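# Inheritance of Strong Mixing by the Successors of a Word

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Context tree methods estimate a transition probability from the symbols that follow the successive occurrences of a word. We ask whether this sequence of successors inherits the mixing properties of the underlying stationary process. Strong mixing is always inherited, up to a finite period. No rate is inherited: a binary process can be $\psi$-mixing at any prescribed positive rate while its successors are strongly mixing arbitrarily slowly. If the process is finitely dependent, however, the successors are geometrically $\psi$-mixing up to a finite period. Along the way we remove the Markov assumption from Rosenblatt's theorem that uniform ergodicity and mixing imply strong mixing.

Key words: context tree, finite dependence, induced process, return time, strong mixing sequence, uniform ergodicity.

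Running Heading: Mixing of successors

## 1 Introduction

To learn what a categorical time series does after a word $v$, one marks the occurrences of $v$ and records the symbol that follows each of them. The Context algorithm (Rissanen, 1983; Bühlmann & Wyner, 1999) bases its decisions on these sequences of successors. If $v$ contains the whole relevant past, its successors are independent. For an internal node of the context tree, or for a node at which an infinite branch has been cut, they are in general dependent.

Ferrari & Wyner (2003) meet this situation when they approximate general stationary processes by variable length Markov chains. In the proof of their Lemma 1 they assert that the successors in a geometrically $\alpha$-mixing process are $\alpha$-mixing, with the same bound on the coefficients. The assertion is plausible, since $k$ occurrences take at least $k$ units of time. But the position of the $k$th occurrence depends on all the symbols in between, and mixing coefficients say nothing about those symbols. Example 1 below shows that the assertion fails as stated. We ask what is true in its place.

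The answer has three parts. First, strong mixing passes to the successors, and even to the whole sequence of return words, up to a finite period. Second, no positive bound on the mixing coefficients of the process, however small, implies any rate for the successors, even when there is no periodicity. Third, if the coefficients are exactly zero from some lag on, the successors mix geometrically, up to a finite period and in the much stronger sense of $\psi$-mixing. Thus finite dependence is precisely the mixing rate under which some rate survives.

The first part rests on a result of independent interest. Rosenblatt (1972) proved that a stationary Markov chain is strongly mixing if it is mixing in the sense of ergodic theory and satisfies a Cesàro version of strong mixing, called uniform ergodicity. We prove this for every stationary process.

Section 2 introduces successor processes and mixing up to a period. Section 3 describes the process that serves as our counterexample. The theorems are stated and compared with earlier work in Section 4, and their proofs are collected in the Appendix.

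## 2 Successor processes

### 2.1 Definition

Let $X=\{X_t:t\in\mathbb Z\}$ be a stationary ergodic process on a finite alphabet $\mathcal X$. We write $X_a^b=(X_a,\dots,X_b)$ and $\sigma_a^b=\sigma(X_a^b)$. Fix a word $v$ of probability $\mu>0$, and put
$$\xi_t=1\{X_{t-|v|+1}^t=v\},\qquad N_n=\xi_1+\dots+\xi_n,\qquad \mathbb P_v=\mathbb P[\,\cdot\mid \xi_0=1].$$

**Definition 1**
Under $\mathbb P_v$, let $\dots<I_{-1}<I_0=0<I_1<\dots$ be the times $t$ with $\xi_t=1$. The *successor process* $Z$ and the *induced process* $W$ of the word $v$ are given by
$$Z_i=X_{I_i+1},\qquad W_i=X_{I_{i-1}+1}^{I_i},\qquad i\in\mathbb Z .$$

Both are stationary and ergodic under $\mathbb P_v$ (Kakutani, 1943). The symbol $Z_i$ is the first letter of $W_{i+1}$, and the lengths of the words $W_i$ are the return times to $v$.

### 2.2 Mixing up to a period

Let $Y$ be a stationary process on an arbitrary measurable state space. We denote by $T$ its shift and by $Uf=f\circ T$ the associated unitary operator. Put $\mathcal P=\sigma(Y_i:i\le0)$ and $\mathcal F_k=\sigma(Y_i:i\ge k)$.

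**Definition 2**
With suprema over $A\in\mathcal P$ and $B\in\mathcal F_k$ of positive probability, let
$$\alpha_Y(k)=\sup\big|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]\big|,\qquad \psi_Y(k)=\sup\Big|\frac{\mathbb P[A\cap B]}{\mathbb P[A]\mathbb P[B]}-1\Big| .$$
The process is *$\alpha$-mixing* (strongly mixing) or *$\psi$-mixing* if the corresponding coefficients tend to zero. It is *$m$-dependent* if $\alpha_Y(m+1)=0$, and *finitely dependent* if this holds for some $m$. It is *uniformly ergodic* (Cogburn, 1960) if
$$u_Y(n)=\sup_{A\in\mathcal P,\,B\in\mathcal F_0}\Big|\frac1n\sum_{k=1}^n\mathbb P[A\cap T^{-k}B]-\mathbb P[A]\mathbb P[B]\Big|\longrightarrow0\quad(n\to\infty).$$

Clearly $\alpha_Y\le\psi_Y$, and strong mixing implies uniform ergodicity.

*Example 1.* Take independent fair bits. Whenever the pattern $001$ is completed, start a run of ones in $X$. Independently of everything else, the run has length two with probability $\beta>0$ and length one otherwise. Put $X_t=0$ elsewhere. The runs do not touch, and $X$ is $3$-dependent. For $v=1$ the successors form a Markov chain with $P(1|0)=\beta$ and $P(0|1)=1$, so that
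$$\operatorname{Cov}(Z_0,Z_k)=\frac{\beta}{(1+\beta)^2}\,(-\beta)^k .$$
Thus $Z$ is not finitely dependent. For $\beta=1$ it alternates and is not mixing at all.

We therefore have to allow for periodicity.

**Definition 3**
The process $Y$ has *period* $p\in\mathbb N$ if it is ergodic and the eigenvalues of $U$ are exactly the $p$th roots of unity. There is then a $\mathbb Z_p$-valued function $J$ of $Y$, the *phase*, with $J\circ T=J+1$. We denote by $\bar\alpha_Y(k)$ and $\bar\psi_Y(k)$ the maxima over $j$ of the coefficients of Definition 2, computed under $\mathbb P[\,\cdot\mid J=j]$.

For $p=1$ these are the ordinary coefficients.

*Remark 1.* Up to null sets, every eigenfunction, and hence the phase, is measurable with respect to $\mathcal P$ and to each $\mathcal F_k$. Indeed, if $Uh=\lambda h$ and $h'$ depends on finitely many coordinates, then $\|h-\lambda^{-n}U^nh'\|_2=\|h-h'\|_2$ for all $n\in\mathbb Z$.

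## 3 A process with a hidden count

We construct a binary process whose past and future are almost independent, but together carry information about the number of ones between them. In the time scale of the successors of $v=1$ this number is fixed, and the information turns into dependence.

The parameters are integers $1\le r_1<r_2<\dots$ and positive numbers $\varepsilon_j$ with $\varepsilon_1\le1/10$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. Put $L_0=1$ and $L_j=3^{r_j}$. Let $q_j=2$ for odd $j$ and $q_j=3$ for even $j$.

**The construction**

*Step 1.* Let $V_t$, $t\in\mathbb Z$, be independent and uniform on $\{0,1,2\}$. The *opening* and *closing markers* of level $j$ are the words $10^{r_j}1$ and $20^{r_j}2$. An integer interval $[s,t]$ with at most $L_j$ points is an *arc* of level $j$ if $V_s^t$ begins with the opening marker of that level, ends with its closing marker, and contains no other occurrence of either. Given $V$, declare each arc of level $j$ *active* with probability $\varepsilon_j$, independently.

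*Step 2.* Given Step 1, let $S^{(2)}$ and $S^{(3)}$ be independent sequences with the following law. The variables $S^{(q)}_t$ are uniform on $\mathbb Z_q$ and independent, except that $S_s^{(q)}=S_t^{(q)}$ whenever $[s,t]$ is an active arc of a level $j$ with $q_j=q$. Let $\ell_t$ be the unique integer in $\{6V_t+1,\dots,6V_t+6\}$ with
$$\ell_t\equiv S_t^{(q)}-S_{t-1}^{(q)}\pmod q,\qquad q=2,3 .$$

*Step 3.* Independently, take a stationary random set of integers $\dots<\tau_0\le0<\tau_1<\dots$, the *frame*, whose spacings lie in $\{19,20\}$ and whose indicator process is $m_0$-dependent for some $m_0$. Put $X_n=1$ if $\tau_t\le n<\tau_t+\ell_t$ for some $t$, and $X_n=0$ otherwise.

The process $X$ is stationary. Its runs of ones have the lengths $\ell_t\in\{1,\dots,18\}$.

*Remark 2.* Distinct arcs of the same level are disjoint. Suppose that $[s,t]$ and $[s',t']$ are such arcs with $s\le s'\le t$. Since $V_t=2$, the opening marker at $s'$ lies inside $[s,t]$, so $s'=s$. The longer arc then contains two closing markers, which is impossible. Moreover, no two arcs share an endpoint: left endpoints carry a $1$, right endpoints carry a $2$, and the marker at an endpoint determines the level. Step 2 is therefore well defined.

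*Remark 3.* The frame exists by Corollary 6 of Holroyd & Liggett (2016). It states that a shift of finite type supports a stationary finitely dependent process if the possible recurrence times of some allowed pattern have greatest common divisor one. The binary sequences whose consecutive ones are $19$ or $20$ apart form such a shift.

*Remark 4.* Parity constraints, and rare perturbations on widely separated scales, are familiar from counterexamples in mixing theory, notably those in Bradley (2007). The markers are in the spirit of Gilbert (1960). Here a single arc across a gap leaves the two sides independent, and dependence requires two arcs with the same modulus. We alternate between two moduli to obtain a lower bound at every large lag.

## 4 Inheritance of mixing

The inheritance results known to us concern sampling times that are independent of the process. Charlot & Rachdi (2008) bound the mixing coefficients of the sampled process in this setting. Brandes *et al.* (2023) show that geometric and polynomial rates survive independent renewal sampling. For sampling at the visits to a general measurable set, ergodic theory gives a warning: inducing can create any prescribed eigenvalue (Hansel, 1973).

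The closest predecessor of our first theorem is Theorem 1 of Rosenblatt (1972), which assumes the Markov property. The refinement reported in Section 3.1 of Bradley (2005) assumes it too, and we know of no earlier proof for general sequences. For absolute regularity, a decomposition into finitely many phases is due to Berbee (1979).

**Theorem 1**
A stationary process $Y$ on an arbitrary state space is uniformly ergodic if and only if it has a finite period and $\bar\alpha_Y(k)\to0$. In particular, a uniformly ergodic process which is mixing in the sense of ergodic theory is $\alpha$-mixing.

**Theorem 2**
Let $X$ be $\alpha$-mixing and let $v$ be a word of positive probability. Then $W$ and $Z$ have finite periods, and
$$\bar\alpha_W(k)\longrightarrow0,\qquad\bar\alpha_Z(k)\longrightarrow0\quad(k\to\infty).$$

The next two theorems settle the question of rates.

**Theorem 3**
Let $X$ be finitely dependent and let $v$ be a word of positive probability. There are $C<\infty$ and $\nu\in(0,1)$ such that, for all sufficiently large $k$,
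$$\bar\psi_W(k)\le C\nu^k,\qquad\bar\psi_Z(k)\le C\nu^k .$$

**Theorem 4**
Let $\{a_k\}$ and $\{b_k\}$ be any sequences of positive numbers with $a_k\to0$. The parameters in Section 3 can be chosen so that, for $v=1$, the successor process is $\alpha$-mixing and
$$\psi_X(k)\le b_k,\qquad \alpha_Z(k)\ge a_k\qquad\text{for all sufficiently large }k .$$

These results give an exact dichotomy. Let $b_k\ge0$ decrease to zero. There is a sequence $a_k\to0$ such that $\alpha_X(k)=\mathcal O(b_k)$ always implies $\bar\alpha_Z(k)=\mathcal O(a_k)$ if and only if $b_k$ is eventually zero. For one direction take $a_k=e^{-\sqrt k}$. For the other, apply Theorem 4 to $\sqrt{a_k}$.

*Example 1 (continued).* The period in Theorems 2 and 3 cannot be omitted, and the geometric rate in Theorem 3 cannot be improved. Since $\beta$ may be close to one, $\nu$ cannot be bounded away from one in terms of $|\mathcal X|$ and the range of dependence.

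*Remark 5.* Theorem 3 assumes no representation of $X$ by independent variables or by a Markov chain. It covers the colourings of Holroyd & Liggett (2016), which are neither block factors nor functions of finite Markov chains. Its proof uses a complex-valued analogue of the splitting of Nummelin (1978), followed by analytic continuation as in Kendall (1959). Related generating function identities for one-dependent binary processes appear in Pitman & You (2021).

*Remark 6.* The failure of rates also occurs under the continuity and mixing hypotheses of Ferrari & Wyner (2003). Take $b_k=2^{-k}$, and replace the frame by a stationary renewal process with spacings uniform on $\{19,20\}$. Then $X$ is geometrically $\psi$-mixing, its conditional probabilities are continuous on its support, and the law of $Z$ is unchanged. This is checked at the end of the Appendix.

*Remark 7.* Our counterexamples concern a step in the proof of Ferrari & Wyner (2003), and do not disprove their consistency theorems. The estimation error at a node is governed by partial sums of $\xi_t(1\{X_{t+1}=x\}-P(x|v))$. This sequence is bounded, centred and mixing in the original time scale, where exponential inequalities can be applied to it.

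## 5 Conclusions

Sampling a process at the occurrences of one of its own words preserves strong mixing, apart from finitely many phases. In contrast to independent sampling, it preserves no positive rate, even on a binary alphabet and under $\psi$-mixing. Finite dependence is the one exception, and it yields geometric $\psi$-mixing. Outside this case, a quantitative analysis of context tree estimators under a mixing assumption alone should be carried out in the original time scale.

## Appendix

**Proof of Theorem 1.** Suppose that $Y$ has period $p$ and $\bar\alpha_Y(k)\to0$. For $A\in\mathcal P$ and $B\in\mathcal F_0$,
$$\Big|\mathbb P[A\cap T^{-k}B]-\frac1p\sum_j\mathbb P[A|J=j]\,\mathbb P[B|J=j+k]\Big|\le\bar\alpha_Y(k).$$
Averaging over $k$ gives uniform ergodicity.

Now let $Y$ be uniformly ergodic. We first show that slowly varying functions of the future are almost uncorrelated with the past.

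**Lemma 1**
There is a nondecreasing function $\omega\geq0$, with $\omega(\delta)\to0$ as $\delta\to0$, which has the following property. Let $f$ and $g$ take values in the unit ball of a separable Hilbert space, and be measurable with respect to $\mathcal P$ and $\mathcal F_0$, respectively. Then
$$\big|\mathbb E\langle f,g\rangle-\langle\mathbb Ef,\mathbb Eg\rangle\big|\le\omega\big(\mathbb E\|Ug-g\|\big).$$

*Proof.* By Lemma 2.2 of Dehling & Philipp (1982), the covariance of two variables in the unit ball of a separable Hilbert space is at most an absolute constant $C_0$ times the $\alpha$-coefficient between their $\sigma$-fields. The complex case follows by taking real and imaginary parts. Let $M$ be uniform on $\{1,\dots,n\}$ and independent of $Y$. The $\alpha$-coefficient between $\mathcal P$ and $\sigma(Y_{M+i}:i\ge0)$ is $u_Y(n)$. Hence
$$\big|\mathbb E\langle f,U^Mg\rangle-\langle\mathbb Ef,\mathbb Eg\rangle\big|\le C_0u_Y(n).$$
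Since $\mathbb E\|U^Mg-g\|\le n\,\mathbb E\|Ug-g\|$, we may take $\omega(\delta)=\inf_n\{C_0u_Y(n)+n\delta\}$. ∎

By Remark 1, the lemma applies to $f=g=1_A$ for an invariant set $A$, and shows that $Y$ is ergodic. The eigenvalues are therefore simple and form a group, and the eigenfunctions have constant modulus. An eigenfunction of modulus one with eigenvalue $\lambda\ne1$ has mean zero, so Lemma 1 gives $1\le\omega(|\lambda-1|)$. The group is thus discrete, and $Y$ has a finite period $p$. The projection $\Pi=\mathbb E[\,\cdot\,|J]$ commutes with $U$ and fixes every eigenfunction.

The next lemma concentrates any remaining dependence at one frequency, while keeping the functions bounded.

**Lemma 2**
Suppose that $\bar\alpha_Y(k)$ does not tend to zero. Then there are $c>0$, a number $\lambda$ of modulus one, and sequences of $\mathcal P$-measurable functions $\varphi_n$ and $\mathcal F_0$-measurable functions $\gamma_n$, all bounded by one, such that
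$$\Pi\varphi_n=0,\qquad|\mathbb E[\varphi_n\overline{\gamma_n}]|\ge c,\qquad\delta_n:=\|U\varphi_n-\lambda\varphi_n\|_2+\|U\gamma_n-\lambda\gamma_n\|_2\to0 .$$

*Proof.* There is $\varepsilon>0$ such that for every $K$ we can find real functions $f$ and $g$, bounded by one and measurable with respect to $\mathcal P$ and $\mathcal F_K$, with
$$\Pi f=0,\qquad\mathbb E[fg]\ge\varepsilon.$$
Indeed, take $f=\pm(1_A-\Pi1_A)1\{J=j\}$ and $g=1_B$ for suitable $A$, $B$ and $j$. Define
$$F(\theta)=K^{-1/2}\sum_{r=0}^{K-1}e^{\mathrm ir\theta}U^{-r}f,\qquad G(\theta)=K^{-1/2}\sum_{r=0}^{K-1}e^{\mathrm ir\theta}U^{-r}g .$$
These are random elements of the unit ball of $L^2(d\theta/2\pi)$, measurable with respect to $\mathcal P$ and $\mathcal F_0$. All integrals below refer to $d\theta/2\pi$. Parseval's identity and telescoping give
$$\mathbb E\langle F,G\rangle\ge\varepsilon,\qquad\|UF-e^{\mathrm i\theta}F\|^2\le\frac2K,\qquad\|UG-e^{\mathrm i\theta}G\|^2\le\frac2K .\tag{1}$$

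Put $s(\theta)^2=\mathbb E|F(\theta)|^2+\mathbb E|G(\theta)|^2$, so that $\int s^2\le2$, and let $C_1=4(4+2p)/\varepsilon$. Let $F^\flat(\theta)$ and $G^\flat(\theta)$ be the nearest points to $F(\theta)$ and $G(\theta)$ in the disc $\{|z|\le C_1s(\theta)\}$. Then $|F-F^\flat|=(|F|-C_1s)_+$ has expectation at most $s/C_1$, and the same holds for $G$.

By (1), applying $U$ changes each of $|G|$ and $|G-G^\flat|$ by at most $\sqrt{2/K}$ in norm. Lemma 1 therefore yields
$$\big|\mathbb E\langle F,G\rangle-\mathbb E\langle F^\flat,G^\flat\rangle\big|\le\mathbb E\big\langle|F-F^\flat|,|G|\big\rangle+\mathbb E\big\langle|F|,|G-G^\flat|\big\rangle\le\frac4{C_1}+2\omega\big(\sqrt{2/K}\big).$$
Since $\Pi F=0$, we have $|\Pi F^\flat|\le p\,\mathbb E|F-F^\flat|\le ps/C_1$, and so $|\mathbb E\langle\Pi F^\flat,G^\flat\rangle|\le2p/C_1$. Put $F^\circ=F^\flat-\Pi F^\flat$, which is $\mathcal P$-measurable by Remark 1. For all large $K$ we obtain
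$$\int\operatorname{Re}\mathbb E\big[F^\circ\overline{G^\flat}\big]\ge\varepsilon/2 .$$

Projection onto a disc centred at zero is $1$-Lipschitz and commutes with rotations, and $1-\Pi$ is a contraction of $L^2$ that commutes with $U$. By (1), the function
$$d(\theta)=\mathbb E|UF^\circ-e^{\mathrm i\theta}F^\circ|^2+\mathbb E|UG^\flat-e^{\mathrm i\theta}G^\flat|^2$$
thus has integral at most $4/K$. Comparing integrals, we find a point $\theta_K$ at which
$$s^2\ge\operatorname{Re}\mathbb E\big[F^\circ\overline{G^\flat}\big]>\frac\varepsilon{10}s^2+\frac{\varepsilon K}{20}d .$$
At this point $s>0$ and $d\le20s^2/(\varepsilon K)$. Take $\varphi=F^\circ/(2C_1s)$ and $\gamma=G^\flat/(2C_1s)$, evaluated at $\theta_K$, and $c=\varepsilon/(40C_1^2)$. It remains to pass to a subsequence along which $e^{\mathrm i\theta_K}$ converges to some $\lambda$. ∎

Assume that such sequences exist, and put $\chi_n=\varphi_n\overline{\gamma_n}$. Every weak limit point $\varphi$ of $\varphi_n$ in $L^2$ satisfies $U\varphi=\lambda\varphi$ and $\Pi\varphi=0$, so it vanishes. Since $\|U\chi_n-\chi_n\|_2\le\delta_n$, every weak limit point of $\chi_n-\mathbb E\chi_n$ is invariant with mean zero, so it vanishes too.

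Fix $k$, and consider $f=\varphi_k\overline{\varphi_n}$ and $g=\gamma_k\overline{\gamma_n}$. The frequencies cancel, so that $\mathbb E|Ug-g|\le\delta_k+\delta_n$. As $n\to\infty$, the two weak convergences give
$$\mathbb Ef\to0,\qquad\mathbb E[f\bar g]=\mathbb E[\chi_k\overline{\chi_n}]=\mathbb E\chi_k\,\overline{\mathbb E\chi_n}+o(1).$$
Lemma 1 implies $c^2\le\omega(\delta_k+1/k)$ for every $k$, which is impossible. Hence $\bar\alpha_Y(k)\to0$.

Finally, a mixing process has no eigenvalue other than one, so its period is one. ∎

**Proof of Theorem 2.** Replacing $X$ by the process of its overlapping blocks of length $|v|$ preserves strong mixing and finite dependence. It changes each $W_i$ only by a one-to-one recoding. Here and in the next proof we may therefore assume $|v|=1$, and $T$ and $U$ refer to $W$.

Let $A\in\sigma(W_i:i\le0)$, $B\in\sigma(W_i:i\ge0)$ and $g=K^{-1}\sum_{k=1}^KU^k1_B$. Then $|Ug-g|\le1/K$. Extend $1_A$ and $g$ by zero outside $\{\xi_0=1\}$. They become a $\sigma_{-\infty}^0$-measurable indicator and an average of $\sigma_0^\infty$-measurable indicators.

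Let $g_t=g(X_t^\infty)$. On $\{\xi_0=1\}$ we have $g_t=\xi_tU^{N_t}g$, and hence $|g_t-\xi_tg|\le t/K$. It follows that
$$\Big|\frac1n\sum_{t=1}^n\mathbb E[1_Ag_t]-\mathbb E\Big[1_A\,g\,\frac{N_n}n\Big]\Big|\le\frac nK .$$
The first term is within $u_X(n)$ of $\mu^2\mathbb P_v[A]\mathbb P_v[B]$. The second is within $\mathbb E|N_n/n-\mu|$ of $\mu^2\mathbb E_v[1_Ag]$. Thus
$$\mu^2u_W(K)\le u_X(n)+\mathbb E|N_n/n-\mu|+n/K .$$
Letting $K\to\infty$ and then $n\to\infty$ shows that $W$ is uniformly ergodic. So is $Z$, because $u_Z\le u_W$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Let $X$ be $m$-dependent, with $m\ge1$. Its restrictions to intervals separated by at least $m$ sites are then mutually independent.

Let $Q_-$ and $Q_+$ be the laws of $X_{-\infty}^0$ and $X_0^\infty$ under $\mathbb P_v$, and put $\mathcal B=L^\infty(Q_-\otimes Q_+)$. For $n>m$, the law of $(X_{-\infty}^0,X_n^\infty)$ restricted to $\{\xi_0=\xi_n=1\}$ is $\mu^2Q_-\otimes Q_+$. For a bounded variable $H$ we may therefore regard
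$$[H]_n=\mu\,\mathbb E[H\mid X_{-\infty}^0,X_n^\infty]$$
as an element of $\mathcal B$. For $k>m$, the pair $(X_{-\infty}^0,X_{I_k}^\infty)$ has under $\mathbb P_v$ the density
$$D_k=\sum_{n>m}[1\{N_n=k\}]_n$$
with respect to $Q_-\otimes Q_+$.

Keeping only the sites that are multiples of $m+1$ and at most $n-m-1$, we obtain
$$\big\|[z^{N_n}]_n\big\|\le(1-\mu+\mu|z|)^{\lfloor n/(m+1)\rfloor-1},\qquad|z|<1.\tag{2}$$
Hence $R(z)=\sum_{n>m}[z^{N_n}]_n$ is a $\mathcal B$-valued analytic function in the open unit disc. Its $k$th Taylor coefficient is $D_k$ for $k>m$.

**Lemma 3**
The function $R$ extends meromorphically to a disc around each point $z_0$ of the unit circle.

*Proof.* Put $\zeta=z_0^{N_m}$, and write $N(E)=\sum_{t\in E}\xi_t$.

*Case 1: $\mathbb E[\zeta\mid X_{-\infty}^0,X_{m+1}^\infty]=0$.* Split $[1,n]$ into $\lfloor(n-1)/m\rfloor$ blocks of $m$ sites and a final remainder of at most $m$ sites. For one block $E$ after another, we may replace the factor $z^{N(E)}$ by $z^{N(E)}-z_0^{N(E)}$ without changing $[z^{N_n}]_n$. This is because $z_0^{N(E)}$ has conditional mean zero given all coordinates outside $E$. In a small disc around $z_0$ we have $|z^i-z_0^i|\le1/2$ for $0\le i\le m$, and so
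$$\big\|[z^{N_n}]_n\big\|\le2^{1-\lfloor(n-1)/m\rfloor}.$$
The series for $R$ converges uniformly in that disc.

*Case 2: the conditional mean is not zero.* There are then $r\ge1$, $A^-\in\sigma_{1-r}^0$ and $A^+\in\sigma_{m+1}^{m+r}$ with $\mathbb E[\zeta1_{A^-}1_{A^+}]\ne0$. For $\eta=\mathbb E[\zeta\mid A^-\cap A^+]$,
$$\mathbb E|\zeta-\eta1_{A^-}1_{A^+}|^2=1-|\eta|^2\,\mathbb P[A^-\cap A^+]<1.\tag{3}$$

Let $b=2r+3m$. Divide the block $E_j=((j-1)b,jb]$ into five consecutive pieces of lengths $m,r,m,r,m$. Let $A_j^-$, $\zeta_j$ and $A_j^+$ be the translates of $A^-$, $\zeta$ and $A^+$ to the three inner pieces. Let $E_j^-$ consist of the first two pieces and $E_j^+$ of the last two. Define
$$w_j^-=\eta1_{A_j^-}z^{N(E_j^-)},\qquad w_j^+=1_{A_j^+}z^{N(E_j^+)},\qquad e_j=z^{N(E_j)}-w_j^-w_j^+ .$$
By (3) we can choose $\delta>0$ such that $\bar e_j=|\zeta_j-\eta1_{A_j^-}1_{A_j^+}|+\delta$ has mean $\rho<1$. In a small disc $\Delta$ around $z_0$ we have $|e_j|\le\bar e_j$. Each $\bar e_j$ is independent of all coordinates outside $E_j$.

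Put $y_{n,t}=z^{N_{nb+t}-N_{nb}}$ for $1\le t\le b$. Define the following polynomials in $z$, the last for $n\ge0$ and the others for $n\ge1$:
$$R_n=\sum_{t=1}^b[z^{N_{nb+t}}]_{nb+t},\qquad\Theta_n=\sum_{t=1}^b[e_1\cdots e_n\,y_{n,t}]_{nb+t},$$
$$\Lambda_n=\mu\,\mathbb E[e_1\cdots e_{n-1}w_n^-\mid X_{-\infty}^0],\qquad h_n=\mathbb E[w_0^+e_1\cdots e_{n-1}w_n^-],$$
$$\Gamma_n=\sum_{t=1}^b\mathbb E[w_0^+e_1\cdots e_n\,y_{n,t}\mid X_{nb+t}^\infty].$$
The last four have norm $\mathcal O(\rho^n)$, uniformly on $\Delta$. Their generating functions, such as $\widehat\Theta(s,z)=\sum_ns^n\Theta_n$, are thus analytic on $\{|s|<1/\rho\}\times\Delta$.

Now expand $z^{N_{nb}}=\prod_{j=1}^n(w_j^-w_j^++e_j)$. A term containing $w_j^-w_j^+$ does not involve the $m$ central sites of $E_j$, so its conditional expectation factorizes there. Sorting the terms by the blocks where this happens, and using stationarity, gives
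$$\widehat R=\widehat\Theta+\widehat\Lambda\,(1+\widehat h+\widehat h^2+\cdots)\,\widehat\Gamma$$
as formal power series in $s$. Equivalently,
$$(1-\widehat h)(\widehat R-\widehat\Theta)=\widehat\Lambda\,\widehat\Gamma.\tag{4}$$
If $z\in\Delta$ and $|z|<1$, then (2) shows that $\widehat R$ also has radius of convergence greater than one. Thus (4) holds near $s=1$.

Since $\widehat h(0,z)=0$, there is a least $d\ge0$ for which $\partial_s^d(1-\widehat h)(1,\cdot)$ does not vanish identically on $\Delta$. Differentiating (4) $d$ times at $s=1$ gives
$$\widehat R(1,z)=\widehat\Theta(1,z)+\frac{\partial_s^d(\widehat\Lambda\,\widehat\Gamma)(1,z)}{\partial_s^d(1-\widehat h)(1,z)} .$$
The right side is meromorphic on $\Delta$, and $R(z)-\widehat R(1,z)$ is a polynomial. ∎

The local extensions agree, because the intersection of two overlapping discs is connected and meets the open unit disc. By compactness, $R$ is meromorphic in a disc of radius greater than one. We shrink this disc so that it contains only finitely many poles, all on the unit circle.

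Every Taylor coefficient of $R$ has $L^1$-norm at most one. Hence $\|R(z)\|_{L^1}\le(1-|z|)^{-1}$, and the poles are simple. Subtracting the principal parts and applying Cauchy's estimate, we get
$$\Big\|D_k-\sum_{|\lambda|=1}\lambda^kH_\lambda\Big\|\le C\nu^k,\qquad k>m,\tag{5}$$
where $\nu<1$ and only finitely many $H_\lambda\in\mathcal B$ are nonzero.

Let $A\in\sigma(W_i:i\le0)$ and $B\in\sigma(W_i:i\ge1)$, viewed as sets of pasts and futures. Let $\Pi_\lambda$ be the orthogonal projection onto the kernel of $U-\lambda$. By (5) and the mean ergodic theorem,
$$\int_{A\times B}H_\lambda\,d(Q_-\otimes Q_+)=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\lambda^{-k}\,\mathbb E_v[1_AU^k1_B]=\mathbb E_v[1_A\Pi_\lambda1_B].$$
By Theorem 2, $W$ has a phase $J$, and $\sum_\lambda\lambda^k\Pi_\lambda=\Pi U^k$ with $\Pi=\mathbb E_v[\,\cdot\,|J]$. Integrating (5) over $A\times B$, and writing $B'=T^{-k}B$, gives
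$$\big|\mathbb P_v[A\cap B']-\mathbb E_v[1_A\Pi1_{B'}]\big|\le C\nu^k\,\mathbb P_v[A]\,\mathbb P_v[B'].$$
By Remark 1 we may intersect both $A$ and $B'$ with $\{J=j\}$. This yields $\bar\psi_W(k+1)\le C\nu^k$.

The same argument applies to events of $Z$. On functions of $Z$, the projections $\Pi_\lambda$ coincide with those of $Z$ itself, being limits of the same averages. ∎

**Proof of Theorem 4.** We treat separately the upper bound for $X$, the lower bound for $Z$ and the period of $Z$. The parameters are chosen at the end.

To an arc $[s,t]$ of level $j$ attach the factor
$$1+\varepsilon_j\chi_{q_j}\big(S_t^{(q_j)}-S_s^{(q_j)}\big),\qquad\chi_q(x)=q\,1\{x=0\}-1 .\tag{6}$$
The function $\chi_q$ has mean zero on $\mathbb Z_q$ and values in $[-1,2]$. We shall use the bounds
$$\prod_j(1-\varepsilon_j)\ge\frac45,\qquad\prod_j(1+2\varepsilon_j)\le e^{2/5}<\frac32 .\tag{7}$$

All densities below are taken with respect to uniform distributions. Let $\Lambda\subset\mathbb Z$ be finite. By Remark 2, the conditional density of $(S_t^{(2)},S_t^{(3)})_{t\in\Lambda}$ given $V$ is the product of the factors (6) over the arcs with both endpoints in $\Lambda$. For an interval $\Lambda=[s_0,t_0]$, call this product $D_\Lambda$. It is a function of $(V_{s_0},\ell_{s_0+1},\dots,\ell_{t_0})$, and it is the density of that vector.

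**Lemma 4**
If $n\ge m_0+20$ and $\lfloor n/20\rfloor>L_{j-1}$, then $\psi_X(n)\le13\,\varepsilon_{j+2}$.

*Proof.* Let $k>L_{j-1}$, $\Lambda_-=[-M,0]$ and $\Lambda_+=[k-1,k+M]$. Given $V$, the increments of $S^{(2)}$ and $S^{(3)}$ within these two disjoint intervals have density $D_{\Lambda_-}D_{\Lambda_+}D^{(2)}D^{(3)}$, where
$$D^{(q)}=\frac1q\sum_{x\in\mathbb Z_q}\prod\Big(1+\varepsilon_i\chi_q\big(S_t^{(q)}-S_s^{(q)}+x\big)\Big).$$
The product runs over the arcs $[s,t]$ with $s\in\Lambda_-$, $t\in\Lambda_+$ and level $i$ satisfying $q_i=q$. The average over $x$ integrates out the relative offset of the two intervals.

There is at most one such arc of each level, and none of a level below $j$. When the product is expanded, the linear terms average to zero. Every term of higher order contains two levels of the same parity, and hence a level $i\ge j+2$. By (7),
$$|D^{(q)}-1|\le\frac32\sum_{i\ge j+2}2\varepsilon_i\le6\varepsilon_{j+2}.$$
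As $\varepsilon_{j+2}\le1/40$, we get $|D^{(2)}D^{(3)}-1|\le13\varepsilon_{j+2}$. Averaging over $V$ outside $\Lambda_-\cup\Lambda_+$ and letting $M\to\infty$ shows that $\psi_\ell(k)\le13\varepsilon_{j+2}$.

Now let $A\in\sigma_{-\infty}^0$ and $B\in\sigma_n^\infty$, and condition on the frame $\tau$. The event $A$ involves only $\ell_t$ with $t\le0$, and $B$ only $\ell_t$ with $t\ge\lfloor n/20\rfloor$. Therefore
$$\big|\mathbb P[A\cap B|\tau]-\mathbb P[A|\tau]\,\mathbb P[B|\tau]\big|\le\psi_\ell(\lfloor n/20\rfloor)\,\mathbb P[A|\tau]\,\mathbb P[B|\tau].\tag{8}$$
Here $\mathbb P[A|\tau]$ depends only on the frame in $(-\infty,0]$. By stationarity of $\ell$, $\mathbb P[B|\tau]$ depends only on the frame in $[n-19,\infty)$. These two variables are independent, and the lemma follows on taking expectations. ∎

We next describe $Z$. The $t$th run of ones contributes the word $1^{\ell_t-1}0$. The zeros of $Z$ thus lie at positions $\dots<\kappa_{-1}<0\le\kappa_0<\dots$ with $\kappa_t-\kappa_{t-1}=\ell_t$. The probability $\mathbb P[\tau_0=-i]$ is the same for all $0\le i\le17$. This gives the following description.

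(P) Under $\mathbb P_v$, the variables of Steps 1 and 2 have density $\ell_0/\mathbb E\ell_0\in[1/18,18]$ with respect to their original law. Given these variables, $\kappa_0$ is uniform on $\{0,\dots,\ell_0-1\}$.

**Lemma 5**
Let $c=10^{-6}$. For all $k\ge1$ and $\varepsilon>0$ there is $r^*(k,\varepsilon)$ such that $r_j\ge r^*(k,\varepsilon_j)$ implies $\alpha_Z(k)\ge c\,\varepsilon_j$, whatever the other parameters are.

*Proof.* All markers in this proof are of level $j$. Write $r=r_j$, $L=L_j$, $S=S^{(q_j)}$ and $\zeta=e^{2\pi\mathrm i/q_j}$. Each marker has probability $\varrho=3^{-r-2}=1/(9L)$. Let $E$ be the event that no marker meets $[-1,k]$. Then $\mathbb P[E^c]\le2(k+r+3)\varrho$, which tends to zero as $r\to\infty$.

Consider an interval with $d$ points, where $2r+4\le d\le L$, and condition on the two required markers at its ends. Any further marker inside it shares at most one site with these, so it has conditional probability at most $3\varrho$. The interval is therefore an arc with probability at least $\varrho^2(1-6\varrho L)=\varrho^2/3$. Since arcs of the same level are disjoint,
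$$\mathbb P[\text{an arc of level }j\text{ contains }0]\ge\frac{\varrho^2}3\sum_{d=2r+4}^Ld\longrightarrow\frac1{486}\quad(r\to\infty).\tag{9}$$

Let $s$ be the initial position of the last opening marker contained in $(-\infty,-1]$. Let $t$ be the final position of the first closing marker contained in $[0,\infty)$. On $E$, an arc of level $j$ containing $0$ must be $[s,t]$.

Since $\ell_i$ determines $V_i$, the variable $f=\zeta^{-\kappa_s}$ is a function of $Z_{-\infty}^{-1}$. Let $t_0\in[0,k]$ be the least index with $\kappa_{t_0}\ge k$. Let $t'$ be the final position of the first closing marker contained in $(t_0,\infty)$. Then $g=\zeta^{\kappa_{t'}}$ is a function of $Z_k^\infty$. On $E$ we have $t'=t$, and so
$$f=\zeta^{-\kappa_0}\zeta^{S_0-S_s},\qquad fg=\zeta^{S_t-S_s}.$$

Condition on an outcome of Step 1 in $E$. An arc with endpoint $s$ must be of level $j$, so it cannot end at $-1$ or $0$. Hence $S_s$ is uniform and independent of $(\ell_0,S_0)$. It is also independent of $(\ell_0,S_0,S_t)$, unless $[s,t]$ is an active arc, in which case $fg=1$. By (P),
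$$\mathbb E_v[f1_E]=0,\qquad\mathbb E_v[fg1_E]\ge\frac{\varepsilon_j}{18}\,\mathbb P\big[E,\ [s,t]\text{ is an arc}\big].$$
Together with (9) this gives
$$\big|\mathbb E_v[fg]-\mathbb E_vf\,\mathbb E_vg\big|\ge\frac{\varepsilon_j}{8748}-o(1)\quad(r\to\infty),$$
where the error term is bounded in terms of $k$ and $r$ alone. By the standard covariance inequality for complex variables bounded by one, the left side is at most $16\,\alpha_Z(k)$. ∎

**Lemma 6**
The process $Z$ has period one.

*Proof.* By Lemma 4 and Theorem 2, $Z$ has a finite period. Let $h$ be an eigenfunction of modulus one, with eigenvalue $\lambda$. On $\{Z_0=0\}$ the process $Z$ is a function of $\ell$, and by (P) the conditional law of $\ell$ is its original law. We thus obtain a function of $\ell$, again called $h$, with
$$h(\vartheta^n\ell)=\lambda^{\ell_1+\dots+\ell_n}h(\ell),$$
where $\vartheta$ is the shift of $\ell$.

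Given $\delta>0$, choose $n$ and a function $h'$ of $\ell_{-n+1}^{\,n-1}$ with $|h'|\le1$ and $\mathbb E|h-h'|\le\delta$. Then
$$\Big|\mathbb E\Big[h'(\ell)\,\lambda^{\ell_1+\dots+\ell_{2n}}\,\overline{h'(\vartheta^{2n}\ell)}\Big]\Big|\ge1-2\delta.\tag{10}$$
The variable $\ell_n$ enters only through the factor $\lambda^{\ell_n}$.

Changing $\ell_n$ alone affects only those factors of $D_{[-n,3n]}$ whose arcs contain $n$. For each value of $\ell_n$ there is at most one such arc per level. By (7), each of the $18$ values of $\ell_n$ has conditional probability at least $1/36$, given the other variables of this density. The left side of (10) is therefore at most $1-(2-|1+\lambda|)/36$. Letting $\delta\to0$ gives $\lambda=1$. ∎

It remains to choose the parameters. Enlarging $a_k$ and diminishing $b_k$, we may assume that both sequences are nonincreasing. Put $\varepsilon_1=1/10$, $\varepsilon_2=1/20$ and $k_0=r_0=0$. For $j=1,2,\dots$ choose, in this order,

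1. $k_j>k_{j-1}$ with $a_{k_j}\le c\,\varepsilon_{j+1}$;
2. $r_j>r_{j-1}$ with $r_j\ge r^*(k_j,\varepsilon_j)$;
3. $\varepsilon_{j+2}=\min\{\varepsilon_{j+1}/2,\ b_{20(L_j+1)}/13\}$.

For $k_j\le k\le k_{j+1}$ with $j\geq1$, Lemma 5 gives
$$\alpha_Z(k)\ge\alpha_Z(k_{j+1})\ge c\,\varepsilon_{j+1}\ge a_{k_j}\ge a_k .$$
For $n\ge m_0+40$, choose $j$ with $L_{j-1}<\lfloor n/20\rfloor\le L_j$. Lemma 4 gives
$$\psi_X(n)\le13\varepsilon_{j+2}\le b_{20(L_j+1)}\le b_n.$$
Finally, $Z$ is $\alpha$-mixing by Theorem 2 and Lemma 6. ∎

**Check of Remark 6.** The description (P) does not depend on the law of the frame, so $Z$ is unchanged. The indicator of the renewal frame is a function of an irreducible aperiodic finite Markov chain, and its coefficients $\psi_\tau$ decay geometrically. Taking expectations in (8) gives, for large $n$,
$$1+\psi_X(n)\le\big(1+\psi_\ell(\lfloor n/20\rfloor)\big)\big(1+\psi_\tau(n-19)\big),$$
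where $\psi_\ell(\lfloor n/20\rfloor)\le2^{-n}$. Thus $X$ is geometrically $\psi$-mixing.

The ratio $D_{[-n,0]}/D_{[-n,-1]}$ equals the factor (6) of the arc in $[-n,0]$ that ends at $0$, or one if there is no such arc. As $\varepsilon_j\to0$, this ratio converges uniformly when $n\to\infty$. The conditional probabilities of $\ell_0$ given $\ell_{-\infty}^{-1}$ are therefore continuous and at least $1/20$.

On the support of $X$, the frame point $\tau_0$ and the sequence $\ell_{-\infty}^{-1}$ are continuous functions of $X_{-\infty}^0$. If the past ends in exactly $i\ge1$ ones, then
$$\mathbb P[X_1=1\mid X_{-\infty}^0]=\frac{\mathbb P[\ell_0>i\mid\ell_{-\infty}^{-1}]}{\mathbb P[\ell_0\ge i\mid\ell_{-\infty}^{-1}]}.$$
If it ends in a zero, this conditional probability depends only on $\tau_0$. In both cases it is continuous. ∎
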